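# On the Value of Local Identifiability in Multimodal Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai et al. showed that global minimizers of an alignment–entropy objective depend only on the semantic variables that captions neither omit nor perturb, and that they identify this block locally, though not always globally. We ask what local identification guarantees to a downstream probe. With one retained variable, it gives full recovery. With two or more, there is a global minimizer, real-analytic and everywhere locally invertible in the retained block, on which the best regressor has $R^2$ exactly zero for every retained variable. We then characterize which targets can be erased in this way, by a convex-hull criterion at the boundary of the latent domain that is necessary and, apart from its borderline case, sufficient. A deterministic label can be made independent of the representation if and only if none of its classes is relatively compact. The proofs rest on a transport theorem that sends finitely many signed densities to prescribed densities by one analytic local diffeomorphism. Finally, we show that single-attribute captions or a Jacobian tie-break restore global recovery.

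## 1 Introduction

Contrastive image–text models are evaluated by probes: the encoder is frozen, and a regressor or classifier is fitted to its output. Identifiability theory aims to explain why such probes succeed. An influential line of work argues that minimizers of an alignment–entropy objective are invertible functions of the shared latent variables [18, 2, 21]. Cai et al. [1] treat captions that omit some variables and corrupt others. In their revised paper they observe that the argument proves only *local* invertibility, and they exhibit an $m$-to-one global minimizer.

This observation admits two readings. The gap may be a technicality: a local diffeomorphism loses no dimension, and in their example one of the two latent variables is still recovered perfectly. Alternatively, the gap may separate a useful representation from a useless one. This leads to our question:

> *Which downstream targets must every smooth, locally invertible global minimizer help to predict?*

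We show that, in dimension at least two, a minimizer can stack many sheets of the latent space over each output so that their contributions to a target cancel exactly. There is essentially one obstruction: outputs near the boundary of the output cube must come from latent points near the boundary of the latent domain. This obstruction never protects the retained variables themselves.

**Contributions.** Related work is discussed in Appx. B, and all proofs are in Appx. C.

- We give a criterion for a target to be erased exactly by a global minimizer (Thm. 4.1). It implies that all retained variables can be erased at once (Cor. 4.1).
- For deterministic labels the criterion becomes an equivalence. When it holds, any positive continuous label posterior with the correct class frequencies is attained by a minimizer (Thm. 4.2).
- For $n\ge2$ retained variables, we replace the smoothness hypothesis of [1] by local Riemann integrability. For positive continuous densities that are not smooth, minimizers exist and none is injective (Cor. 4.2).
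- We give two ways to restore global recovery (§4.2).

## 2 Preliminaries: The Alignment–Entropy Objective

Let $Q=(0,1)^n$. For smooth image and text encoders $f_x,f_t$ with values in $Q$, Cai et al. study

$$
\mathcal L(f_x,f_t)=\mathbb E\|f_x(\mathbf x)-f_t(\mathbf t)\|_2-\tfrac12\bigl(H(f_x(\mathbf x))+H(f_t(\mathbf t))\bigr),
\tag{1}
$$

where $H$ is differential entropy, set to $-\infty$ for laws without a density. The loss is nonnegative. It vanishes exactly when the two representations agree almost surely and are uniform on $Q$.

## 3 Problem Formulation

### 3.1 The Latent Variable Model

We use the model of [1, §3]. An image is $\mathbf x=g_x(\mathbf s,\mathbf m_x)$ and its caption is $\mathbf t=g_t(\tilde{\mathbf s}_{\mathbb I_\theta},\mathbf m_t)$, where $g_x,g_t$ are diffeomorphisms. The vector $\mathbf s$ holds the semantic variables, and $\mathbf m_x,\mathbf m_t$ are modality-specific. Selection bias restricts the caption to the indices $\mathbb I_\theta$. Perturbation bias randomly redraws variables indexed by $\mathbb I_\rho\subsetneq\mathbb I_\theta$.

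The *retained block* is $\mathbf c=\mathbf s_{\mathbb I_\theta\setminus\mathbb I_\rho}$. It has dimension $n$ and a density $p$ on a connected open set $\mathcal C\subseteq\mathbb R^n$. Let $\pi_x,\pi_t$ be the components of $g_x^{-1},g_t^{-1}$ that return this block.

### 3.2 Assumptions for the Analysis

Call a function on $\mathcal C$ *regular* if it is locally bounded and continuous almost everywhere.

**Assumption 3.1.** The positivity and random-perturbation assumptions of [1, §3.2] hold. In particular, $p>0$ almost everywhere on $\mathcal C$.

**Assumption 3.2.** The density $p$ is regular.

Both are in force throughout. Assumption 3.2 is weaker than the hypothesis of smooth conditional distribution functions in [1, Thm. 4.1], which forces $p$ to be smooth.

A *uniformizer* is a smooth map $h:\mathcal C\to Q$ for which $h(\mathbf c)$ is uniform. For any uniformizer, the pair $(h\circ\pi_x,h\circ\pi_t)$ has zero loss and is therefore a global minimizer. Conversely, Steps 1–4 in the proof of [1, Thm. 4.1] show that every smooth pair with zero loss has this form.

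So, once one uniformizer exists, global minimizers and uniformizers are the same objects. We call them *minimizers* and write $\hat{\mathbf z}=h(\mathbf c)$. An *analytic minimizer* is one for which $h$ is real-analytic and its Jacobian determinant $J_h$ is positive **everywhere**. This is stronger than the local block-identifiability of [1].

## 4 Exact Erasure under Local Identifiability

A *target* is an integrable random vector $\mathbf y$ defined jointly with the data. It may consist of retained variables, misaligned variables or noisy labels. Write $\eta(c)=\mathbb E[\mathbf y\mid\mathbf c=c]$.

**Definition 4.1** (Erasure). A minimizer *erases* $\mathbf y$ if $\mathbb E[\mathbf y\mid\hat{\mathbf z}]=\mathbb E\mathbf y$ almost surely.

For square-integrable $\mathbf y$, this says that no measurable regressor achieves positive $R^2$ on any coordinate. For a one-hot label, it says that the label is independent of $\hat{\mathbf z}$.

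**Definition 4.2** (Boundary hull). For compact $K\subset\mathcal C$, let $\mathcal H_K$ be the smallest closed convex set containing $\eta(c)$ for almost every $c\in\mathcal C\setminus K$. The *boundary hull* of $\mathbf y$ is $\mathcal H_\infty=\bigcap_K\mathcal H_K$. Its interior is taken in the affine hull of $\mathcal H_\emptyset$.

If $\mathcal C$ is bounded and $\eta$ is continuous on its closure, then $\mathcal H_\infty$ is the convex hull of $\eta(\partial\mathcal C)$.

### 4.1 Which Targets Can Be Erased

**Theorem 4.1** (Erasure criterion). *Let $n\ge2$.*

1. *If some minimizer erases $\mathbf y$, then $\mathbb E\mathbf y\in\mathcal H_\infty$.*
2. *If $\eta$ is regular and $\mathbb E\mathbf y\in\operatorname{int}\mathcal H_\infty$, then some analytic minimizer erases $\mathbf y$.*
3. *For every square-integrable $\mathbf y$ and every $\varepsilon>0$, some analytic minimizer satisfies $\mathbb E\|\mathbb E[\mathbf y\mid\hat{\mathbf z}]-\mathbb E\mathbf y\|^2<\varepsilon$.*

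Thus a target whose mean lies outside its boundary hull leaves a trace in every minimizer, but that trace has no uniform lower bound.

**Corollary 4.1** (Erasure of all retained variables). *If $n\ge2$ and $\mathbb E\|\mathbf c\|<\infty$, some analytic minimizer satisfies*

$$
\mathbb E[\mathbf c\mid\hat{\mathbf z}]=\mathbb E\mathbf c\qquad\text{almost surely.}
$$

For labels determined by the retained block, more is true.

**Theorem 4.2** (Deterministic labels). *Let $n\ge2$. Let $E_1,\dots,E_k$ be disjoint nonempty open subsets of $\mathcal C$ that cover it up to a null set, and let $y=i$ when $\mathbf c\in E_i$. The following are equivalent.*

1. *No $E_i$ is contained in a compact subset of $\mathcal C$.*
2. *For some minimizer, $\hat{\mathbf z}$ is independent of $y$.*
3. *For every $\varepsilon>0$ and all positive continuous $q_1,\dots,q_k$ on $Q$ with $\sum_iq_i=1$ and $\int_Qq_i=\Pr(y=i)$, there is an analytic minimizer such that $\Pr(y=i\mid\hat{\mathbf z})=q_i(\hat{\mathbf z})$ for all $i$, and $\mathbf c$ can be recovered exactly from $(\hat{\mathbf z},y)$ with probability at least $1-\varepsilon$.*

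Taking constant $q_i$ gives a minimizer that forgets the label completely, although supplying the label restores the whole block with high probability. Taking $k=1$ shows that minimizers exist under Assumption 3.2 alone.

**Corollary 4.2** (Nonsmooth densities). *Let $n\ge2$, and let $p$ be continuous and everywhere positive but not $C^\infty$. Then analytic minimizers exist, and no minimizer is injective on a set of probability one.*

> **Remark 4.1.** All minimizers give the same joint law to the image and text embeddings. Hence no objective computed from the embeddings alone, including InfoNCE at any batch size, distinguishes an erasing minimizer from an injective one. The constructions also work when the uniform law on $Q$ is replaced by any positive continuous density on $\mathbb R^n$, such as a Gaussian.

### 4.2 Insights into Restoring Global Recovery

The restriction to $n\ge2$ is essential.

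**Proposition 4.1** (One retained variable). *Let $n=1$, and let $p$ be smooth and everywhere positive, with distribution function $F_p$. The only minimizers are $F_p$ and $1-F_p$.*

> **Insight 4.1** (Shorter captions can give stronger guarantees). Take Gaussian semantics of dimension at least two. With complete and correct captions, Cor. 4.1 gives a minimizer with $R^2=0$ on every semantic variable. Now train one scalar head per variable, each on captions that select only that variable. By Prop. 4.1, every minimizer recovers every variable. Selection bias therefore has a use beyond invariance: it can turn local recovery into global recovery.

A second remedy uses the encoder's derivative. Put $V_f=\det(\mathrm df_x\,\mathrm df_x^\top)^{1/2}$, with the derivative taken along the image manifold. This quantity does not refer to the latent variables.

**Proposition 4.2** (Jacobian tie-break). *Assume the smoothness hypothesis of [1, Thm. 4.1], and let $f^*$ be the minimizer given by the conditional distribution functions of $\mathbf c$. For every minimizer $f$, the law of $\mathbf c$ given $\hat{\mathbf z}$ is discrete, $V_f\ge V_{f^*}$ almost surely, and every target satisfies*

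$$
I(\mathbf y;\mathbf c\mid\hat{\mathbf z})\le H(\mathbf c\mid\hat{\mathbf z})=\mathbb E\log\frac{V_f(\mathbf x)}{V_{f^*}(\mathbf x)},
$$

*where $H(\mathbf c\mid\hat{\mathbf z})$ is Shannon entropy.*

> **Insight 4.2** (Selecting among minimizers). Suppose $\log V_{f^*}(\mathbf x)$ is integrable. Among minimizers, $\mathbb E\log V_f(\mathbf x)$ then equals the lost information plus a constant. Those for which it is smallest are exactly the ones that determine $\mathbf c$ almost surely.

## 5 Examples

We apply the results to two settings from [1]. These are exact calculations, not experiments.

**The Gaussian simulation.** Let $\mathbf s\sim\mathcal N(0,\Sigma)$ as in [1, §5.1], with at least two retained variables. Since $\mathbb E[\mathbf s\mid\mathbf c]$ is linear in $\mathbf c$, the minimizer of Cor. 4.1 erases all of $\mathbf s$. Its table of optimal $R^2$ scores is identically zero, whereas the trained encoders of [1] score about one on the retained variables.

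Each of their four regression targets tends to $\pm\infty$ along the $s_1$-axis. When its arguments are retained, it has $\mathcal H_\infty=\mathbb R$ and can be erased. Any half-space label of $\mathbf c$ can also be erased. In contrast, $\|\mathbf c\|^2$ has $\mathcal H_\infty=\emptyset$ and cannot be erased exactly.

**The uniform square.** Let $\mathbf c$ be uniform on $(0,1)^2$. The $m$-to-one minimizer of [1, Appx. D.2] reveals exactly $c_1$ and $c_2\bmod 1/m$. Its optimal $R^2$ scores are $(1,m^{-2})$, while Cor. 4.1 gives $(0,0)$.

This setting also shows that $\mathcal H_\infty$ cannot decide the borderline case of Thm. 4.1. A nonzero, continuous, compactly supported $\eta$ with $\eta(c_1,c_2+\frac12)=-\eta(c_1,c_2)$ for $c_2<\frac12$ is erased by their map with $m=2$. A continuous mean-zero $\eta$ that is positive near the boundary and tends to zero there is never erased, by Eq. (5) below. In both cases $\mathcal H_\infty=\{0\}$.

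## 6 Conclusion

With two or more retained variables, zero loss, correct dimension, analyticity and an everywhere invertible Jacobian together do not imply positive $R^2$ on any retained variable. Apart from a borderline case, whether a target can be erased exactly is decided by its mean and its values near the boundary of the latent domain. The high probe scores seen in practice therefore depend on which solution training selects. Single-attribute captions and the Jacobian tie-break are two ways to control that selection.

# Appendices

## A Notation and Terminology

- $|A|$ is Lebesgue measure. A *box* is a product of compact intervals of positive length. *Near $K$* means on a neighborhood of $K$. We write u.s.c. and l.s.c. for upper and lower semicontinuous.
- An *immersion* is a smooth map $h:\mathcal C\to\mathbb R^n$ with $J_h>0$ everywhere.
- For an immersion, $h_*v(z)=\sum_{c:\,h(c)=z}v(c)/J_h(c)$. For integrable $v$, this is the density of the image of $v\,\mathrm dc$. For compactly supported $v$, the sum is finite at every $z$. The operation is linear and monotone, and $(h\circ\Phi)_*=h_*\Phi_*$.
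- *Weights* on a set are nonnegative measurable functions that sum to one almost everywhere on it.
- A compact $K\subset\mathcal C$ is *full* if $|\partial K|=0$ and no component of $\mathcal C\setminus K$ lies in a compact subset of $\mathcal C$. The empty set is full.
- An *exhaustion* is a sequence of full sets with $K_j\subset\operatorname{int}K_{j+1}$ and union $\mathcal C$.

Exhaustions exist. Let $\varphi(c)=\max\{\|c\|,1/\operatorname{dist}(c,\mathbb R^n\setminus\mathcal C)\}$. The sets $\{\varphi\le R\}$ are compact, and they have null boundary for all but countably many $R$. From a point with $\varphi>R$, one can leave every compact subset of $\mathcal C$ while keeping $\varphi>R$, by moving radially outward or toward a nearest boundary point. So these sets are full.

## B Related Work

**Identifiability from alignment and entropy.** The closest work is the counterexample of Cai et al. [1, Appx. D.2], which prompted our question. It shows that injectivity can fail, but does not ask which targets survive. The classical measure-preserving ambiguities of nonlinear ICA [9] are invertible and lose no information. Global recovery results such as [23, 10] use specified noise between the two views of the shared variables, which the retained block here does not have.

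**Contrastive minimizers that transfer poorly.** Saunshi et al. [17] permute a finite input space to obtain minimizers on which linear probes are close to chance. Robinson et al. [14] construct minimizers that suppress features. Xu [20] and Zaliaduonis et al. [22] find minimizers that retain nuisance or distort geometry. Part 3 of Thm. 4.1 is in the spirit of [17]. To our knowledge, exact erasure against all probes by dimension-matched, locally invertible encoders is new, as is the criterion for it.

**Transport and purification.** Measurable maps that send several atomless measures to a common law on a finite set go back to Lyapunov's convexity theorem and to Dvoretzky, Wald and Wolfowitz [3]. Thm. C.1 is a counterpart for analytic local diffeomorphisms, for which a boundary obstruction appears. Its proof combines three classical tools: the flexibility of immersions of open manifolds [13, 7], Moser's flow [12] and Whitney's Gaussian smoothing [19]. Lemma C.2 is a special case of the first, which we prove directly.

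**The two remedies.** Separate embedding heads for separate factors appear in Eastwood et al. [5]. The entropy identity behind Prop. 4.2 is the folding-entropy formula [16, 6], recently used in self-supervised learning by Mikulasch and Zenke [11]. Our addition is only that the unknown generator cancels when two minimizers are compared.

## C Proofs

### C.1 Lemmas

**Lemma C.1** (Strict bounds are stable). *Let $h$ be an immersion, and let $v$ be bounded and u.s.c. with compact support in $\mathcal C$. Then $h_*v$ is u.s.c. Suppose that $h_*v<r$ everywhere, where $r$ is l.s.c. The inequality persists in both of the following cases:*

1. *$h$ is replaced by an immersion sufficiently $C^1$-close to it on a compact neighborhood of $\operatorname{supp}v$.*
2. *$v$ is replaced by $v_m$ for large $m$, where $v_m\downarrow v$ are bounded, u.s.c. and supported in a common compact subset of $\mathcal C$.*

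*Proof.* Let $h_m\to h$ in $C^1$ near $\operatorname{supp}v$, and let $z_m\to z$. The point $z$ has finitely many $h$-preimages $c_1,\dots,c_N$ in $\operatorname{supp}v$. By the inverse function theorem, for large $m$ the point $z_m$ has exactly one $h_m$-preimage in a small ball about each $c_t$, and this preimage tends to $c_t$. By compactness it has no other preimage in $\operatorname{supp}v$. Hence

$$
\limsup_m\,(h_m)_*v(z_m)\le h_*v(z).
$$

Taking $h_m=h$ shows that $h_*v$ is u.s.c.

If (1) failed, there would be $h_m\to h$ and $z_m$ with $(h_m)_*v(z_m)\ge r(z_m)$. The $z_m$ are bounded, since both pushforwards vanish outside a fixed bounded set. A convergent subsequence then contradicts $h_*v<r$.

For (2), the sets $\{h_*v_m\ge r\}$ are compact and decreasing. Their intersection is empty because $h_*v_m\downarrow h_*v$ pointwise. So one of them is empty. ∎

We next use the **disc theorem** of Palais and Cerf [8, Ch. 8, Thm. 3.1]: if $\phi_0,\phi_1$ are orientation-preserving smooth embeddings of the closed $n$-disc into a connected open set $U\subseteq\mathbb R^n$, then $\phi_1=\Phi\circ\phi_0$ for a compactly supported diffeomorphism $\Phi$ of $U$. We extend such diffeomorphisms by the identity. The theorem applies to embeddings defined near a box, since a box has arbitrarily small disc neighborhoods.

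**Lemma C.2** (Prescribing an immersion on a box). *Let $n\ge2$, let $K$ be full, and let $h$ be an immersion. Let $D\subset\mathcal C\setminus K$ be a box, and let $\phi$ be an orientation-preserving smooth embedding of a neighborhood of $D$ into $\mathbb R^n$. Then $K\cup D$ is full, and some immersion equals $h$ near $K$ and $\phi$ near $D$.*

*Proof.* Let $U$ be the component of $\mathcal C\setminus K$ that contains $D$. Since $n\ge2$, the set $U\setminus D$ is connected, so $K\cup D$ is full. Assume first that $h(U)\not\subset\phi(D)$.

**Step 1** (A map with a tear). Choose an open ball $W$ with $\overline W\subset U$ such that $h$ is injective near $\overline W$ and $h(\overline W)\cap\phi(D)=\emptyset$. By the disc theorem, a compactly supported diffeomorphism $\Phi$ of $U$ moves $D$ to a box inside $W$. It suffices to solve the problem for $\Phi(D)$ and $\phi\circ\Phi^{-1}$, and then precompose with $\Phi$. So assume $D\subset W$.

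Fix $b\in\partial W$. Both $h$ and $\phi$ embed a neighborhood of $D$ in the connected set $\mathbb R^n\setminus\{h(b)\}$. The disc theorem gives a diffeomorphism $\Gamma$ of $\mathbb R^n$, equal to the identity near $h(b)$, with $\Gamma\circ h=\phi$ near $D$.

Let $\tilde h=\Gamma\circ h$ on $W$ and $\tilde h=h$ elsewhere. This map has the required values near $K\cup D$. It is smooth with positive Jacobian off a compact subset of $\partial W\setminus\{b\}$. A thin radial thickening of $\partial W\setminus\{b\}$ lies in $U\setminus D$ and is diffeomorphic to $\mathbb R^n$. Hence the exceptional set lies in a smoothly embedded closed disc $Z_0\subset U\setminus D$.

**Step 2** (Pushing the tear out of the domain). Take an exhaustion $(L_m)$ with $L_0=K\cup D$. By fullness, there are nested components $U_m$ of $\mathcal C\setminus L_m$ with $U_0=U\setminus D$. The disc theorem gives compactly supported diffeomorphisms $\Psi_m$ of $U_{m-1}$ with $Z_m:=\Psi_m(Z_{m-1})\subset U_m$.

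The map $\tilde h\circ\Psi_1^{-1}\circ\cdots\circ\Psi_m^{-1}$ is smooth with positive Jacobian off $Z_m$, and hence near $L_m$. All later maps in this sequence agree with it on $L_m$. The limit is therefore an immersion, and it equals $\tilde h$ near $K\cup D$.

**Step 3** (The remaining case). If $h(U)\subset\phi(D)$, first apply Steps 1–2 to a translate of $\phi$ that sends $D$ outside $\phi(D)$. The resulting immersion satisfies our initial assumption, so Steps 1–2 now apply to $\phi$. ∎

### C.2 A Simultaneous Transport Theorem

Let $n\ge2$. Let $a_1,\dots,a_k$ be regular integrable functions on $\mathcal C$, of arbitrary sign. Let $q_1,\dots,q_k$ be positive continuous functions on $\mathbb R^n$ with $\int q_i=\int a_i$.

Replace each $a_i$ by its u.s.c. envelope, which is regular and equal to it almost everywhere. Fix a smooth function $M>\max_i|a_i|$ on $\mathcal C$. For compact $K\subset\mathcal C$, define the u.s.c. function

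$$
a_i^K=a_i\ \text{ on }\operatorname{int}K,\qquad a_i^K=M\ \text{ on }\partial K,\qquad a_i^K=0\ \text{ off }K.
$$

An immersion $h$ *fits on $K$* if $h_*a_i^K<q_i$ everywhere, for every $i$. The value $M$ on $\partial K$ reserves room for continuing $h$ beyond $K$.

A set $S$ *splits* if $\int_Sa_i\ge0$ for all $i$, and there are weights $w_1,\dots,w_k$ on $S$ with $\int_Sw_la_i=0$ whenever $l\ne i$.

**Theorem C.1.** *Let $(K_j)_{j\ge0}$ be an exhaustion such that every $K_{j+1}\setminus K_j$ splits and $\int_{\mathcal C\setminus K_j}a_i>0$ for all $i,j$. Let $h^\circ$ be an immersion that fits on $K_0$. Then there is a real-analytic immersion $h$ with $h_*a_i=q_i$ almost everywhere, for all $i$. It can be chosen arbitrarily $C^1$-close to $h^\circ$ on $K_0$.*

If $K_0=\emptyset$, the inclusion map serves as $h^\circ$. The coordinatewise logistic map is an analytic diffeomorphism $\mathbb R^n\to Q$, so the theorem also holds with target $Q$. We first prove the induction step.

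**Lemma C.3** (Adding one shell). *Let $K\subset\operatorname{int}K'$ be full sets. Suppose that $S=K'\setminus K$ splits and that $\int_{\mathcal C\setminus K'}a_i>0$ for all $i$. If $h$ fits on $K$, then some immersion equal to $h$ near $K$ fits on $K'$.*

*Proof.* **Step 1** (Profiles). Put $m_i=\int_Sa_i\ge0$. The function $r_i=q_i-h_*a_i^K$ is positive and l.s.c. Since $|\partial K|=0$,

$$
\int r_i=\int_{\mathcal C\setminus K}a_i>m_i.
$$

Approximating $r_i$ from below gives a smooth, compactly supported probability density $\nu_i$ with $m_i\nu_i<r_i$ everywhere. Choose a box $B$ whose interior contains all their supports. A positive l.s.c. function has a positive minimum on $B$, so for some $\gamma>0$,

$$
h_*a_i^K+m_i\nu_i+2\gamma\mathbf 1_B<q_i\qquad\text{for all }i.
\tag{2}
$$

**Step 2** (Placing most of the shell). Let $0<\varepsilon<1$. There are finitely many disjoint boxes $D\subset\operatorname{int}K'\setminus K$, each with a type $l(D)\in\{1,\dots,k\}$, such that for all $i,l$,

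$$
\int_{S\setminus\bigcup D}M<\varepsilon,\qquad
\sum_{D:\,l(D)=l}|D|\sup_Da_i\le m_i\delta_{il}+\varepsilon.
\tag{3}
$$

To obtain them, take the cubes $G$ of a fine grid that lie in $\operatorname{int}K'\setminus K$. Cut each into slabs of volumes $\int_Gw_l$, give these the types $l$, discard slabs of zero volume, and shrink the others slightly. As the mesh tends to zero, the cubes exhaust $S$ up to a null set. Moreover $\sum_G|G|\operatorname{osc}_Ga_i\to0$, by regularity. Since $\int_Sw_la_i=m_i\delta_{il}$, this gives (3).

The function $\nu_l^\varepsilon=(1-\varepsilon)\nu_l+\varepsilon/|B|$ is a smooth positive probability density on $B$. Its conditional distribution functions [15] define a diffeomorphism $B\to[0,1]^n$ with Jacobian $\nu_l^\varepsilon$, which extends to an embedding near $B$. Inverting and rescaling gives, for each $D$, an embedding $\phi_D$ near $D$ with

$$
\phi_D(D)=B,\qquad 1/J_{\phi_D}=|D|\,\nu^\varepsilon_{l(D)}\circ\phi_D\quad\text{on }D.
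$$

By Lemma C.2, the set $F=K\cup\bigcup D$ is full, and some immersion $g$ equals $h$ near $K$ and $\phi_D$ near each $D$. Then

$$
g_*a_i^F=h_*a_i^K+\sum_D(\phi_D)_*a_i^D.
$$

In $\operatorname{int}B$, the last sum is at most $\sum_l(m_i\delta_{il}+\varepsilon)\nu_l^\varepsilon$, by (3). On $\partial B$, it is at most $\varepsilon|K'|\max_{K'}M/|B|$. Off $B$, it vanishes. So it is at most $m_i\nu_i+C\varepsilon\mathbf 1_B$, with $C$ independent of $\varepsilon$.

Fix $\varepsilon$ so that $C\varepsilon\le\gamma$ and $\varepsilon\max\nu_1\le\gamma$. By (2), $g_*a_i^F<q_i-\gamma\mathbf 1_B$, and the right side is l.s.c. As compact neighborhoods $O$ shrink to $F$, the u.s.c. functions $a_i^F+M\mathbf 1_{O\setminus F}$ decrease to $a_i^F$. Lemma C.1(2) therefore gives a compact neighborhood $O\subset K'$ of $F$ with

$$
g_*\bigl(a_i^F+M\mathbf 1_{O\setminus F}\bigr)<q_i-\gamma\mathbf 1_B\qquad\text{for all }i.
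\tag{4}
$$

**Step 3** (Making room for the rest). By (3), there is $\alpha\in C_c^\infty(\mathcal C)$ with $0\le\alpha\le M$, with $\alpha=M$ on $K'$, and with $\int_{\mathcal C\setminus F}\alpha<\varepsilon$. Let $\chi$ be smooth with values in $[0,1]$, equal to zero near $F$ and to one off $O$.

The support of $\chi\alpha$ meets finitely many components $U_1,\dots,U_N$ of $\mathcal C\setminus F$. Since $F$ is full, each $U_t\setminus K'$ contains a box $D_t$. By Lemma C.2, we may change $g$ away from $K'$ so that it maps every $D_t$ affinely onto $B$. This preserves (4).

Choose nonnegative $\beta_t\in C_c^\infty(\operatorname{int}D_t)$ with $g_*\beta_t=\bigl(\int_{U_t}\chi\alpha\bigr)\nu_1$, and put

$$
\beta=(1-\chi)\alpha+\sum_t\beta_t,\qquad
v_i=a_i^F+M\mathbf 1_{O\setminus F}+\sum_t\beta_t.
$$

Since $\sum_tg_*\beta_t\le\varepsilon\nu_1\le\gamma\mathbf 1_B$, inequality (4) gives $g_*v_i<q_i$.

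**Step 4** (Moving the rest). The function $\alpha-\beta$ has compact support in $\bigcup_tU_t$ and integral zero on each connected set $U_t$. Hence $\alpha-\beta=\operatorname{div}X$ for a smooth vector field $X$ with compact support $L\subset\mathcal C\setminus F$.

For $\delta>0$, the positive densities $\mu_s=\delta+(1-s)\alpha+s\beta$, $0\le s\le1$, satisfy $\partial_s\mu_s+\operatorname{div}X=0$. The time-one flow $\Phi$ of $X/\mu_s$ is therefore a diffeomorphism of $\mathcal C$, equal to the identity off $L$, with $\Phi_*(\alpha+\delta)=\beta+\delta$. In particular, $\Phi_*\alpha\le\beta+\delta\mathbf 1_L$.

We have $a_i^{K'}\le a_i^F+\alpha\mathbf 1_{\mathcal C\setminus F}$, and $\Phi$ is the identity near $F$. Thus

$$
\Phi_*a_i^{K'}\le a_i^F+\beta\mathbf 1_{\mathcal C\setminus F}+\delta\mathbf 1_L\le v_i+\delta\mathbf 1_L.
$$

The set $L$ does not depend on $\delta$, so Lemma C.1(2) gives $g_*(v_i+\delta\mathbf 1_L)<q_i$ for small $\delta$. Then $g\circ\Phi$ fits on $K'$ and equals $h$ near $K$. ∎

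**Proof of Theorem C.1.** **Step 1** (Analytic approximations). We construct immersions $h_j$ that fit on $K_j$ and agree near $K_j$ with entire maps $P_j$. Set $K_{-1}=\emptyset$ and $P_{-1}=0$.

At stage $j=0$, let $g=h^\circ$. At stage $j\ge1$, let $g$ be obtained from $h_{j-1}$ by Lemma C.3. In both cases, $g$ fits on $K_j$ and equals $P_{j-1}$ near $K_{j-1}$. Take $\zeta,\zeta'\in C_c^\infty(\mathcal C)$ with $\zeta=1$ near $K_j$ and $\zeta'=1$ near $\operatorname{supp}\zeta$. With $G_\lambda(x)=(\lambda/\pi)^{n/2}\exp(-\lambda\sum_lx_l^2)$, put

$$
e=\zeta'(g-P_{j-1}),\qquad P_j=P_{j-1}+e*G_\lambda,\qquad h_j=g+\zeta(P_j-g).
$$

The map $P_j$ is entire. As $\lambda\to\infty$, it tends to $g$ in $C^1$ on $\operatorname{supp}\zeta$. For large $\lambda$, therefore, $h_j$ is an immersion, and it fits on $K_j$ by Lemma C.1(1).

**Step 2** (Convergence). Define the increasing sets

$$
\widehat K_j=\{x+\mathrm iy:\ x\in K_j,\ \|y\|\le\tfrac12\operatorname{dist}(x,\mathbb R^n\setminus K_j)\}\subset\mathbb C^n.
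$$

For $x+\mathrm iy\in\widehat K_{j-1}$ and $u\in\operatorname{supp}e$,

$$
|G_\lambda(x+\mathrm iy-u)|\le(\lambda/\pi)^{n/2}\exp\bigl(-\tfrac34\lambda\|x-u\|^2\bigr).
$$

Here $\|x-u\|$ is bounded below, because $e$ vanishes near $K_{j-1}$. So $P_j-P_{j-1}\to0$ uniformly on $\widehat K_{j-1}$ as $\lambda\to\infty$. It also tends to zero in $C^1(K_{j-1})$.

After choosing $P_l$, fix $\tau_l\in(0,1]$ such that every map within $\tau_l$ of $P_l$ in $C^1(K_l)$ has positive Jacobian on $K_l$. At stage $j\ge1$, take $\lambda$ so large that both of the above norms of $P_j-P_{j-1}$ are at most $2^{-j}\min_{l<j}\tau_l$.

Then $(P_j)$ converges uniformly on each $\widehat K_l$, and the interiors of these sets cover $\mathcal C$. The limit $h$ is real-analytic on $\mathcal C$ and satisfies $\|h-P_l\|_{C^1(K_l)}\le\tau_l$, so it is an immersion. Taking the first $\lambda$ large and $\tau_0$ small makes $h$ as close to $h^\circ$ on $K_0$ as desired.

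**Step 3** (From inequality to equality). For bounded continuous $\varphi\ge0$, fitting gives $\int_{K_j}\varphi(P_j)\,a_i\le\int\varphi\,q_i$. By dominated convergence,

$$
\int_{\mathcal C}\varphi(h)\,a_i\le\int\varphi\,q_i.
$$

Apply this also to $\sup\varphi-\varphi$, and use $\int a_i=\int q_i$. The two inequalities give equality. ∎

### C.3 Proof of Theorem 4.1

**Step 1** (Necessity). Let $h$ erase $\mathbf y$, and let $K\subset\mathcal C$ be compact. Since $h(K)$ is a compact subset of the open cube, the event $\Omega=\{\hat{\mathbf z}\notin h(K)\}$ has positive probability. It is determined by $\hat{\mathbf z}$ and implies $\mathbf c\notin K$. Hence

$$
\mathbb E\mathbf y=\mathbb E[\mathbf y\mid\Omega]=\mathbb E[\eta(\mathbf c)\mid\Omega]\in\mathcal H_K.
\tag{5}
$$

This proves part 1. Steps 2–5 prove part 2.

**Step 2** (Signed densities). Subtract the mean and project onto the span of $\mathcal H_\emptyset$. We may then assume that $\eta$ takes values in $\mathbb R^d$, that $\mathbb E\eta=0$, and that $1,\eta_1,\dots,\eta_d$ are linearly independent in $L^1(p)$. If $d=0$, apply Theorem C.1 with $k=1$ and $a_1=p$. Otherwise put $k=d+1$.

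Linear independence gives a bounded measurable $\psi:\mathcal C\to\mathbb R^d$ with $\mathbb E\psi=0$ and $\mathbb E[\eta\psi^\top]=I$. Since $0\in\operatorname{int}\mathcal H_\infty$, we can choose affinely independent $\xi_1,\dots,\xi_k\in\mathcal H_\infty$ with $\sum_t\xi_t=0$, so small that $|\langle\xi_t,\psi\rangle|\le1$.

Let $b_i$ be the affine functions with $b_i(\xi_t/2)=\delta_{it}$, and set $a_i=b_i(\eta)p$. These functions are regular and integrable. Since $b_i(0)=1/k$,

$$
\sum_ia_i=p,\qquad \tfrac12\sum_i\xi_ia_i=\eta p,\qquad \int a_i=\frac1k.
\tag{6}
$$

The matrix $\Lambda=(b_i(\xi_t))_{it}$ equals $2I-\mathbf 1\mathbf 1^\top/k$. Its row sums are one, and its inverse $\frac12(I+\mathbf 1\mathbf 1^\top/k)$ has positive entries.

**Step 3** (Balanced sets). Let $\mathcal G$ be the set of invertible matrices with positive row sums and entrywise positive inverse. It is open, invariant under positive scaling, and contains $\Lambda$. Call $T\subset\mathcal C$ *balanced* if there are weights $\omega_1,\dots,\omega_k$ on $T$ with

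$$
A=\Bigl(\int_T\omega_ta_i\Bigr)_{it}\in\mathcal G.
$$

A balanced set has $m_i:=\int_Ta_i=(A\mathbf 1)_i>0$, and it splits. Indeed, the functions $w_l=m_l\sum_t\omega_t(A^{-1})_{tl}$ are weights, and $\int_Tw_la_i=m_l\delta_{il}$.

The whole domain is balanced: the weights $\omega_t=(1+\langle\xi_t,\psi\rangle)/k$ give $A=\Lambda/k$.

**Step 4** (Balanced complements). We claim that every full set $L$ lies in a full set $K$ with $\mathcal C\setminus K$ balanced.

Since $\xi_t\in\mathcal H_L$, it can be approximated by a finite convex combination of values of $\eta$ at continuity points in $\mathcal C\setminus L$. By moving to nearby continuity points, we can make all the points used distinct.

Around these points, place disjoint open balls with closures in $\mathcal C\setminus L$. Choose their probabilities to be $\mu$ times the convex coefficients, for a small $\mu>0$. Let $G_t$ be the union of the balls used for $\xi_t$. Then $\mu^{-1}(\int_{G_t}a_i)_{it}$ can be made arbitrarily close to $\Lambda$. Fix balls for which it lies in $\mathcal G$.

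Take a large full set $L'$ containing $L$ and the balls. Because $L$ is full, each ball can be joined to $\mathcal C\setminus L'$ by a polygonal path in $\mathcal C\setminus L$. Remove from $L'$ the balls and thin open tubes about these paths, and call the result $K$.

The set $K$ is compact, contains $L$ and has null boundary. Every component of $\mathcal C\setminus K$ contains a component of $\mathcal C\setminus L'$, so $K$ is full. Its complement consists of the sets $G_t$ and a remainder on which $\int\sum_i|a_i|$ is as small as we wish. Use the indicators of the $G_t$ as weights, adding the remainder to the first. Since $\mathcal G$ is open, this proves the claim.

**Step 5** (Exact erasure). Start with $K_0=\emptyset$. Suppose that $\mathcal C\setminus K_j$ is balanced. By openness of $\mathcal G$, the set $K_{j+1}\setminus K_j$ is balanced whenever $K_{j+1}$ contains a sufficiently large compact set. Step 4 lets us choose such a $K_{j+1}$ with balanced complement. We obtain an exhaustion that satisfies the hypotheses of Theorem C.1.

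Apply that theorem with target $Q$ and $q_i=1/k$. By (6), $h_*p=1$ and $h_*(\eta p)=\sum_i\xi_i/(2k)=0$. So $h$ is an analytic minimizer, and $\mathbb E[\mathbf y\mid\hat{\mathbf z}]=\mathbb E[\eta(\mathbf c)\mid\hat{\mathbf z}]=0$.

**Step 6** (Approximate erasure). For part 3, approximate $\eta$ in $L^2(p)$ by a continuous, compactly supported $\eta'$. Fix $R>\|\mathbb E\eta'\|_1+1$, and take disjoint balls that eventually leave every compact subset of $\mathcal C$. Define $\eta''$ to take the values $\pm R\,\mathbf e_i$ in cyclic order on these balls, where $\mathbf e_i$ are the coordinate vectors, and to equal $\eta'$ elsewhere.

If $\eta'$ is close enough to $\eta$ and the balls have small enough total probability, then $\mathbb E\|\eta-\eta''\|^2<\varepsilon$ and $\|\mathbb E\eta''\|_1<R$. The function $\eta''$ is regular, and its boundary hull contains the $\ell_1$-ball of radius $R$. By part 2, some analytic minimizer erases $\eta''(\mathbf c)$. Centered conditional expectation is an $L^2$ contraction, so this minimizer satisfies the required bound. ∎

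### C.4 Proof of Theorem 4.2

Statement 3 implies statement 2 by taking constant $q_i$. Statement 2 implies statement 1: if $E_i$ lay in a compact set $K$, then (5), applied to the indicator of $\{y=i\}$, would give $\Pr(y=i)=0$.

Assume statement 1. Put $a_i=p\mathbf 1_{E_i}$, and transfer the densities $q_i$ to $\mathbb R^n$ by the logistic map. Every measurable set splits, with weights $\mathbf 1_{E_l}$. For compact $K$, the open set $E_i\setminus K$ is nonempty, so $\int_{\mathcal C\setminus K}a_i>0$. Thus every exhaustion satisfies the hypotheses of Theorem C.1. It remains to choose $K_0$ and $h^\circ$ so that recovery is possible.

By regularity, there are finitely many disjoint boxes $D$, each inside one class, whose union $K_0$ has probability above $1-\varepsilon$, and for which

$$
\sum_{D\subset E_i}\mu_D<\int a_i,\qquad\text{where }\mu_D=|D|\sup_Da_i\text{ for }D\subset E_i.
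$$

To obtain them, take finitely many grid cubes in $E_i$ that carry most of its mass, subdivide them finely, and shrink the pieces.

For each $i$, slice a large cube to get disjoint boxes $B_D$, indexed by $D\subset E_i$, with $\int_{B_D}q_i>\mu_D$. Choose a probability density $\nu_D\in C_c^\infty(\operatorname{int}B_D)$ with $\mu_D\nu_D<q_i$. Map $D$ onto $B_D$ as in Step 2 of Lemma C.3, using the profile $(1-\delta)\nu_D+\delta/|B_D|$. By Lemma C.2, $K_0$ is full and these maps extend to an immersion $h^\circ$. As in that step,

$$
h^\circ_*a_i^{K_0}\le\sum_{D\subset E_i}\mu_D\nu_D+C\delta\,\mathbf 1_{\bigcup_DB_D},
$$

with $C$ independent of $\delta$. The terms of the sum have disjoint supports, so $h^\circ$ fits on $K_0$ for small $\delta$.

On each $K_0\cap E_i$, the map $h^\circ$ is injective with invertible derivative, and hence bi-Lipschitz. These sets are finite unions of disjoint boxes, so a sufficiently $C^1$-close map is still injective on each of them. Theorem C.1 gives such a map $h$, analytic and with $h_*a_i=q_i$.

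Returning to $Q$, we have $h_*p=\sum_iq_i=1$ and $\Pr(y=i\mid\hat{\mathbf z})=q_i(\hat{\mathbf z})$. On the event $\{\mathbf c\in K_0\}$, we recover $\mathbf c$ by inverting $h$ on $K_0\cap E_y$. ∎

### C.5 Proofs of the Corollaries and Propositions

**Proof of Corollary 4.1.** Take $\eta(c)=c$, and fix a compact $K\subset\mathcal C$. Through any $c\in\mathcal C$, take a maximal open segment contained in $\mathcal C$. Both of its ends leave $K$, so $c$ lies between two points of the open set $\mathcal C\setminus K$. Hence $\mathcal H_K=\overline{\operatorname{conv}}\,\mathcal C$ for every $K$.

The mean of $\mathbf c$ is interior to this set, since otherwise $\mathbf c$ would lie almost surely in a supporting hyperplane. Now apply Theorem 4.1(2). ∎

For the next proofs, note that every uniformizer has $J_h\ne0$ almost everywhere, by Sard's theorem. The area formula then shows that the law of $\mathbf c$ given $\hat{\mathbf z}=z$ is discrete, with

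$$
\Pr(\mathbf c=c\mid\hat{\mathbf z}=z)=\frac{p(c)}{|J_h(c)|},\qquad c\in h^{-1}(z),
\tag{7}
$$

for almost every $z$.

**Proof of Corollary 4.2.** Existence is Theorem 4.2 with $k=1$. If $h$ were injective on a set of probability one, (7) would give $p=|J_h|$ almost everywhere, and hence everywhere by continuity. Since $p>0$, this would make $p$ smooth. ∎

**Proof of Proposition 4.1.** Both stated maps are uniformizers. For any uniformizer, (7) and continuity give $|h'|\ge p>0$ on the interval $\mathcal C$. So $h$ is strictly monotone, and uniformity forces $h=F_p$ or $h=1-F_p$. ∎

**Proof of Proposition 4.2.** Since $f_x=h\circ\pi_x$, the chain rule gives

$$
V_f=|J_h\circ\pi_x|\,\det(\mathrm d\pi_x\,\mathrm d\pi_x^\top)^{1/2}.
$$

The second factor is positive and does not depend on $h$. The reduced map of $f^*$ is triangular, with the conditional densities on the diagonal of its derivative, so its Jacobian determinant is $p$ almost everywhere. Thus $V_{f^*}(\mathbf x)/V_f(\mathbf x)=p(\mathbf c)/|J_h(\mathbf c)|$ almost surely.

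By (7), this ratio is the conditional probability of the realized value of $\mathbf c$. It is at most one, and its expected negative logarithm is $H(\mathbf c\mid\hat{\mathbf z})$. Finally, mutual information with a discrete variable is at most that variable's entropy. ∎

## D Scope and Limitations

**Erasure and independence.** Corollary 4.1 concerns conditional means, which is what $R^2$ measures. It cannot be strengthened to independence. By (7), a retained coordinate has a discrete law given $\hat{\mathbf z}$, whereas its marginal law has no atoms.

**Regularity at the boundary.** Our minimizers are analytic in the open domain, but we do not bound their derivatives near its boundary. Under Assumption 3.2, no such bound is possible in general. Dymond, Kaluža and Kopecká [4] show that, for a generic positive continuous density on the closed cube, no Lipschitz map pushes it to Lebesgue measure on its image. We do not know how large a Lipschitz constant exact erasure requires for smooth densities, or whether a finite one always suffices on bounded domains.

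**Training.** These are statements about population minimizers of (1). We do not claim that gradient descent finds an erasing minimizer, or that a finite network represents one exactly.
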